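# Contextual Bandits with Stateful Constraints: One Queue Is Free, General Memory Costs a Fourth Root

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic contextual bandits whose constraint is enforced by a *regulator*. This is a known finite-state machine, such as a queue with a finite buffer, that reacts to realized costs and restricts or charges actions. The learner must obey the regulator in every round, and it competes with the best adaptive policy that knows the environment. Existing primal-dual reductions to regression use a queue only as an internal device, let it grow with the horizon, and compete with a stationary policy.

We give a reduction to online regression for the stateful problem that needs neither confidence bounds nor the context distribution. With $K$ actions, oracle error $U$, memory $H$ and bounded one-step sensitivity, its regret is $\widetilde O(\sqrt{KTU}\,(1+H/U)^{1/4}+H)$. A lower bound shows that the leading term is optimal in all four parameters, up to logarithms. For one-dimensional regulators the fourth root disappears and the regret is $\widetilde O(\sqrt{KTU}+H)$. This is impossible already in two dimensions. In particular, a queue that can be drained at rate $\epsilon$ can be kept below any prescribed buffer size, with regret $\widetilde O(\sqrt{KTU}/\epsilon)$ against the optimal long-run reward for that buffer.

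## 1 Introduction

Operational constraints often have a state. An LLM router draws from a token bucket, a sensor runs on a battery, and a serving system can only change its loaded models slowly. Such a constraint cannot be violated now and repaid later. It also changes what good behavior means, since the best action depends on the remaining tokens as well as on the context.

Work on constrained contextual bandits with general function classes has concentrated on cumulative constraints (Han et al., 2023; Slivkins et al., 2024; Guo & Liu, 2024). Our starting point is QUID (Anonymous, 2026), which prices costs through the discounted queue

$$Q_{t+1}=[(1-\rho)Q_t+c_t(a_t)]_+ .$$

QUID needs only a bound $U$ on the cumulative error of its regression oracles. It attains $\widetilde O(\sqrt{TU})$ regret and, under a Slater margin $\epsilon$, keeps this queue at $\widetilde O(\sqrt{TU}/\epsilon)$.

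Suppose instead that the queue is real and has a buffer of size $B$. The stationary benchmark can then be out of reach by order $1/B$ per round, even in a known environment. The meaningful benchmark is the best policy *that obeys the same buffer*, and learning it is a control problem. Reinforcement learning gives two conflicting hints about the price of the system's memory $H$. In tabular average-reward problems, memory multiplies the regret by $\sqrt H$ (Jaksch et al., 2010; Boone & Zhang, 2024). In linear bandits with known deterministic constraint dynamics, it only adds to the regret (Hosseini et al., 2026). We show that for general function classes the answer is neither.

**Table 1:** Guarantees for constrained bandits. For Hosseini et al., $p$ is the feature dimension, $D$ a diameter and $w$ a window length. The rows containing $H$ take the sensitivity $L$ of Section 2 to be constant. Our upper bounds assume a known recovery action, which QUID does not.

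| Result | Model | Constraint | Benchmark | Regret |
|---|---|---|---|---|
| QUID (fixed $K$) | General | Cumulative, with violation | Stationary | $\widetilde O(\sqrt{TU})$ |
| Hosseini et al. (2026) | Linear | Exact, deterministic state | State-dependent | $\widetilde O(p\sqrt T+pD+w)$ |
| Theorem 4.1(a) | General | Exact, general regulator | Adaptive | $\widetilde O(\sqrt{KTU}(1+H/U)^{1/4}+H)$ |
| Theorem 4.3(a) | General | Exact, general regulator | Adaptive | $\widetilde\Omega(\sqrt{KT}(UH)^{1/4})$ |
| Theorem 4.1(b) | General | Exact, one-dimensional | Adaptive | $\widetilde O(\sqrt{KTU}+H)$ |
| Corollary 4.2 | General | Exact, queue with any buffer | Adaptive, long-run | $\widetilde O(\sqrt{KTU}/\epsilon)$ |

The upper bounds are attained by one algorithm, **C**ounterfactual estimation with **A**nchoring and **P**otential **S**earch (CAPS). Our contributions are as follows.

- **Algorithm Design:** CAPS turns an online oracle into an optimistic estimate of the Bellman operator, using the counterfactual counts of Xu & Zeevi (2020). A short probing phase limits the harm of rare replanning. It also supplies a control variate that removes the need to know the context distribution.
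- **Upper Bounds:** CAPS never disobeys the regulator. Its regret involves no eluder dimension or mixing time, and depends only logarithmically on the number of states. For one-dimensional regulators, a maximum principle bounds the cost of all changes of plan together.
- **Lower Bounds:** The fourth root is necessary even when the transitions and the context distribution are known. Moreover, a planar grid of side $O(\sqrt T)$ can force regret $\Omega(T^{3/5})$, while a line of that length permits $\widetilde O(\sqrt T)$.

## 2 Model and Preliminaries

There are $T\ge3$ rounds, a context space $\mathcal X$, a set $\mathcal A$ of $K\ge 2$ actions, and a finite set $\mathcal C$ of cost values. The tuples $(x_t,r_t,c_t)$ are i.i.d., with $r_t:\mathcal A\to[0,1]$ and $c_t:\mathcal A\to\mathcal C$. The learner sees $x_t$, picks $a_t$, and then sees only $r_t(a_t)$ and $c_t(a_t)$. Write

$$f(x,a)=\mathbb E[r_t(a)\mid x_t=x],\qquad g(c\mid x,a)=\mathbb P(c_t(a)=c\mid x_t=x).$$

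These functions and the context distribution $\mathcal D$ are unknown. The symbol $\mathbb E_x$ integrates over $x\sim\mathcal D$ with everything else fixed. Let $\mathcal F_{t-1}$ be the information available before $x_t$ arrives, and let $\pi_t(a\mid x)$ be the learner's $\mathcal F_{t-1}$-measurable decision rule.

**Regulators.** A regulator is known to the learner. It has a finite state set $\mathcal S$, an initial state $s_1$, admissible sets $\mathcal A(s)\subseteq\mathcal A$, charges $\phi(s,x,a)\in[0,1]$, and a transition map $\Gamma$. The learner must choose $a_t\in\mathcal A(s_t)$. Its net reward and next state are

$$y_t=r_t(a_t)-\phi(s_t,x_t,a_t),\qquad s_{t+1}=\Gamma(s_t,x_t,a_t,c_t(a_t)).$$

A *successor* of $s$ is any state $\Gamma(s,x,a,c)$ with $a\in\mathcal A(s)$. Each state has at most $d$ successors. Two states are *neighbors* if one is a successor of the other.

A *query* is a pair $q=(s,v)$, where $v$ is a real vector indexed by the successors of $s$. Define

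$$F_q(x,a)=f(x,a)-\phi(s,x,a)+\sum_{c}g(c\mid x,a)\,v(\Gamma(s,x,a,c)),\qquad \psi(q)=\mathbb E_x\max_{a\in\mathcal A(s)}F_q(x,a). \tag{1}$$

The score $F_q$ plays the role of a Lagrangian with prices $v$. The function $\psi$ is nondecreasing in $v$ and 1-Lipschitz in the supremum norm. For $h:\mathcal S\to\mathbb R$, let $q(s,h)$ be the query with $v(s')=h(s')-h(s)$. We write $(s,v)\le(s,v')$ if $v\le v'$ coordinatewise.

**Assumption 2.1.** *There are $J^\star$ and $h^\star$ with $\psi(q(s,h^\star))=J^\star$ for all $s$. For known integers $L\ge2$ and $H\ge1$, the values of $h^\star$ differ by at most $L$ between neighbors, and by at most $LH$ between any two states.*

This is the average-reward optimality equation. The *sensitivity* $L$ bounds the lasting effect of one round, and the *memory* $H$ bounds how far such effects accumulate. By telescoping, $J^\star$ is the optimal long-run reward. Moreover, no admissible policy earns more than $TJ^\star+LH$ in expectation, even if it knows the environment. We define

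$$\mathrm{Reg}_T=TJ^\star-\mathbb E\sum_{t=1}^Ty_t .$$

Call a state $s$ *open* if $\mathcal A(s)=\mathcal A$.

**Assumption 2.2.** *There is a known recovery action $a_0$, admissible in every state. If $a_0$ is played whenever the state is not open, then every $L$ consecutive rounds include an open state.*

**Online regression oracles.** Before round $t$, the oracles output predictors $\widehat f_t(x,a)\in[0,1]$ and $\widehat g_t(\cdot\mid x,a)\in\Delta(\mathcal C)$. Their error is

$$\xi_t(x,a)=|\widehat f_t(x,a)-f(x,a)|+\|\widehat g_t(\cdot\mid x,a)-g(\cdot\mid x,a)\|_1 .$$

**Assumption 2.3.** *For a known $U_0$, we have $\sum_t\xi_t(x_t,a_t)^2\le U_0$ with probability at least $1-T^{-2}$.*

For two-valued costs this is, up to scaling, the assumption used by QUID. In general we must predict the law of the cost, since the optimal use of a buffer depends on more than the mean. Exponential weights give $U_0=O(\log(|\mathcal M|T))$ for a finite realizable class $\mathcal M$ (Foster & Rakhlin, 2020; Foster et al., 2021). We absorb the confidence terms by setting

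$$\iota=\ln\big(T^3|\mathcal S|(2LT+1)^d\big),\qquad U=2U_0+18\iota . \tag{2}$$

**Definition 2.4.** *A regulator is* one-dimensional *if $\mathcal S$ has a known partition into nonempty layers $\mathcal S_0,\dots,\mathcal S_H$ such that transitions change the layer by at most one, and Assumption 2.1 holds when any two states in the same or adjacent layers count as neighbors.*

In the one-dimensional case we always use this larger neighbor relation.

**Example 2.5 (Queue with a hard buffer).** Let $1/\kappa$ and $B\ge2$ be integers. Take $\mathcal C\subset[-1,1]\cap\kappa\mathbb Z$, $\mathcal S=[0,B]\cap\kappa\mathbb Z$ and $\phi=0$. The action $a_0$ always has cost $-\epsilon<0$, and other actions are admissible when $Q_t\le B-1$. For $\rho\in[0,1/B]$, the state evolves from $Q_1=0$ as

$$Q_{t+1}=\big[\lceil(1-\rho)Q_t\rceil_\kappa+c_t(a_t)\big]_+,$$

where $\lceil\cdot\rceil_\kappa$ rounds up to the grid. This is the regulator of QUID, stored in finite precision and enforced exactly. For $\rho=0$ it is a token bucket, which limits the realized cost of *every* window of rounds to $B$. Here $d\le|\mathcal C|$.

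## 3 Algorithm Design

CAPS maintains a potential $h$ on the states and acts optimistically for the prices $q(s_t,h)$. Its two modes differ only in a scalar $\Lambda$ and a ceiling $\overline h$.

- For a general regulator, $\Lambda=\sqrt{1+H/U}$ and $\overline h\equiv0$.
- For a one-dimensional regulator, $\Lambda=1$ and $\overline h=jL$ on $\mathcal S_j$.

The remaining parameters are

$$R=\sqrt{KTU\Lambda},\quad n=\lceil R/K\rceil,\quad \ell=\lceil\Lambda n\rceil,\quad \beta=\frac{UT}{R}=\frac{R}{K\Lambda},\quad t_0=LKn,\quad G=60L(R+H)\ln T .$$

The rounds after $t_0$ are cut into blocks $I_0,I_1,\dots$ of lengths $k_b=\min\{2^b,\ell\}$, the last one possibly truncated. Put $m_b=k_0+\dots+k_{b-1}$. The algorithm has three components.

**Counterfactual Scores.** For any context $x$, count how often each action would have been played at $x$, and average past predictions with these weights:

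$$N_t(x,a)=\sum_{\tau\le t}\pi_\tau(a\mid x),\qquad \overline f_t(x,a)=\frac{1}{N_t(x,a)}\sum_{\tau\le t}\pi_\tau(a\mid x)\widehat f_\tau(x,a). \tag{3}$$

Define $\overline g_t$ in the same way. Block $b\ge1$ uses these statistics as they stood *just before block $b-1$*. Denote those counts by $N^b$, and let $\overline F^b_q$ be the score (1) computed from those averages. Set

$$V_b(x,q)=\max_{a\in\mathcal A(s)}\overline F^b_q(x,a),\qquad V_b^+(x,q)=\max_{a\in\mathcal A(s)}\Big\{\overline F^b_q(x,a)+\frac{L\beta}{N^b(x,a)}\Big\}.$$

Let $a_b(x,q)$ attain the second maximum, with ties broken in a fixed order.

**Anchored Evaluation.** Planning requires the mean of $V_b^+$. Only the contexts in $I_{b-1}$ are independent of this function, and there are too few of them. However, $V_1$ is independent of all contexts after $t_0$, and probing makes $V_b-V_1$ small. We therefore use

$$\widehat\psi_b(q)=\frac1{m_b}\sum_{t\in I_0\cup\dots\cup I_{b-1}}V_1(x_t,q)+\frac1{k_{b-1}}\sum_{t\in I_{b-1}}\big[(V_b-V_1)+2(V_b^+-V_b)\big](x_t,q)+\varepsilon_b, \tag{4}$$

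where $\varepsilon_b=L\big(\sqrt{U/m_b}+U/k_{b-1}+2R/T\big)$.

**Potential Search.** A *potential* is a function $h:\mathcal S\to\frac1T\mathbb Z$ with $-LH\le h\le\overline h$ whose values on neighbors differ by at most $L$. Given a target reward $J$, the planner keeps a list $\mathcal R$ of refuted queries. A function $h$ is *blocked at $s$* if $q(s,h)\le q$ for some $q\in\mathcal R$ with state $s$. The procedure PLAN$(b)$ repeatedly applies the first rule that is available:

1. If some $s$ has a neighbor $s'$ with $h(s)>h(s')+L$, or $h$ is blocked at $s$, lower $h(s)$ by $1/T$. If now $h(s)<-LH$, stop and *fail*.
2. If some $s$ has $\widehat\psi_b(q(s,h))<J$, add $q(s,h)$ to $\mathcal R$.
3. Return $h$.

> **Algorithm 1: CAPS**
>
> The oracles are updated after every round.
>
> **Probing:** In rounds $t\le t_0+1$, play uniformly at random if $s_t$ is open, and play $a_0$ otherwise.
>
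> **Initialization:** $\overline J\leftarrow1$ and $\Delta\leftarrow1$.
>
> **Repeat** the following *attempt* until the horizon ends.
>
> 1. Set $J\leftarrow\overline J-\Delta$, $h\leftarrow\overline h$ and $\mathcal R\leftarrow\emptyset$.
> 2. For each of the next $\lceil G/\Delta\rceil$ rounds $t$, with $t\in I_b$:
>    - If $t$ begins the attempt or the block, run PLAN$(b)$ from the current $h$ and $\mathcal R$. If it fails, set $\overline J\leftarrow J$ and start a new attempt at round $t$.
>    - Observe $x_t$ and play $a_t=a_b(x_t,q(s_t,h))$.
> 3. If all these rounds were played, the attempt *succeeds*. Set $\Delta\leftarrow\Delta/2$.

An attempt lowers $h$ at most $|\mathcal S|(2LHT+1)$ times, and each use of rule 2 forces a lowering. Repeated failures terminate, because $\widehat\psi_b\ge-5L$ and $\Delta\ge1/T$. The statistics (3) at a new context are computed in one pass over the stored predictors and queries. Given the oracles, the running time is thus polynomial in $T,K,L,H,|\mathcal C|$ and $|\mathcal S|$.

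## 4 Theoretical Analysis

### 4.1 Main Guarantees

**Theorem 4.1.** *Under Assumptions 2.1–2.3, CAPS plays only admissible actions and has the following regret.*

*(a) For every regulator,*
$$\mathrm{Reg}_T=O\Big(L\big(\sqrt{KTU}\,(1+H/U)^{1/4}+H\big)\log^2T\Big).$$

*(b) For every one-dimensional regulator,*
$$\mathrm{Reg}_T=O\Big(L\big(\sqrt{KTU}+H\big)\log^2T\Big).$$

Both bounds contain $LH$, so they also hold against the best $T$-round policy that knows the environment.

**Corollary 4.2.** *In Example 2.5, under Assumption 2.3, CAPS keeps $Q_t\le B$ in every round and has regret $O((\sqrt{KTU}+B)\epsilon^{-1}\log^2T)$. If $\rho=0$, running it with buffer $\min\{B,\lceil\sqrt T\rceil+2\}$ gives, for every $B$,*
$$\mathrm{Reg}_T=O\big(\sqrt{KTU}\,\epsilon^{-1}\log^2T\big)$$
*against the optimal long-run reward for buffer $B$.*

**Theorem 4.3.** *In each case below there is a regulator and a finite class of environments satisfying Assumptions 2.1–2.3 with $L=2$, such that every learner suffers the stated regret on some member of the class. The transitions are deterministic and $\mathcal D$ is known.*

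*(a) Let $K\ge7$, $u\ge1$, $H\ge8u\log_2T$ and $T\ge KH^{3/2}u^{-1/2}$ be integers. Then one can have $U=O(u\log T)$ and*
$$\mathrm{Reg}_T\ge\tfrac1{150}\sqrt{KT}\,(uH)^{1/4}.$$

*(b) For large $T$, one can have $K=7$, $U=O(\log T)$, $H=O(\sqrt T)$ and $\mathrm{Reg}_T=\Omega(T^{3/5})$, where the state graph is a planar square grid with at most one leaf attached to each vertex.*

**Remark 4.4.** When $H=\widetilde O(U)$, Theorem 4.1(a) matches the unconstrained lower bound $\widetilde\Omega(\sqrt{KTU})$ of Agarwal et al. (2012). For larger $H$, Theorem 4.3(a) matches it throughout the stated range. Taking $H$ to be a small power of $T$ also rules out every bound of the form $\widetilde O(\sqrt{KTU})+\mathrm{poly}(K,U,H)$. These statements concern constant $L$. We do not claim that the dependence on $L$ or $d$ is optimal.

The fourth root comes from a simple balance. With a regret budget $R$, the learner can change plans $R/H$ times, so a plan lasts $HT/R$ rounds. It can also afford $R/K$ forced samples of each action. A counterfactual count can therefore grow by a factor $KHT/R^2$ before the plan reacts. This factor inflates the usual bound on the squared regret, which gives $R^2\approx KTU\cdot KHT/R^2$.

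The analysis first treats estimation, then the cost of changing plans, and then combines the two. We assume $R\le T$, since otherwise Theorem 4.1 is trivial. This gives $K,U\le R$ and $t_0\le2LR$. The number $\overline b$ of blocks after $I_0$ satisfies

$$\overline b\le T/\ell+3\ln T,\qquad T/\ell\le R/(U\Lambda^2),\qquad\text{and hence}\qquad U\overline b\le4R\ln T. \tag{5}$$

### 4.2 Estimating the Bellman Operator

Let $\mathcal Q$ be the finite set of queries whose entries lie in $[-L,L]\cap\frac1T\mathbb Z$. It contains every query of a potential. Define the width

$$w_b(q)=5L\,\mathbb E_x\frac{\beta}{N^b(x,a_b(x,q))}+2\varepsilon_b .$$

**Lemma 4.5.** *There is an event $\mathcal E$ of probability at least $1-8T^{-2}$ on which, for all $b\ge1$ and $q\in\mathcal Q$,*
$$\psi(q)\le\widehat\psi_b(q)\le\mathbb E_xF_q(x,a_b(x,q))+w_b(q).$$

Call the rounds after $t_0+1$ *regular*. In a regular round $t\in I_b$, let $h_t$ be the potential in use, and put $q_t=q(s_t,h_t)$ and $w_t=w_b(q_t)$.

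**Lemma 4.6.** *On every sample path, the sum of $w_t$ over regular rounds is at most $53LR\ln T$.*

Both lemmas are proved in Appendix B.

### 4.3 The Cost of Changing Plans

The planner lowers a value only when it is forced to. Put $J^\circ=J^\star-1/T$.

**Lemma 4.7.** *At every moment of an attempt, $h\ge h'$ for every potential $h'$ that is nowhere blocked by the current list. On $\mathcal E$, an attempt with target $J\le J^\circ$ does not fail.*

Let $\delta_t=h_t(s_{t+1})-h_t(s_t)$ be the drift. It telescopes while the potential is fixed, but each change of potential leaves a remainder.

**Lemma 4.8.** *In both modes, the sum of $\delta_t$ over any attempt is at most $4L(R+H)\ln T$.*

For a general regulator we simply pay $LH$ per block. In the one-dimensional mode the blocks are too short for this. There, Lemma 4.7 yields a maximum principle: up to $2L$, an update lowers the potential most in the top layer. The remainders then telescope at a single state. Appendix C gives both proofs.

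### 4.4 Regret Analysis

*Proof of Theorem 4.1.* For a regular round $t\in I_b$, let

$$\mu_t=\mathbb E[y_t+\delta_t\mid\mathcal F_{t-1}]=\mathbb E_xF_{q_t}(x,a_b(x,q_t)).$$

The planner ensures $\widehat\psi_b(q_t)\ge J$. On $\mathcal E$, Lemma 4.5 therefore gives the reward-plus-drift inequality

$$J\le\mu_t+w_t. \tag{6}$$

Let $\delta_t^\star=h^\star(s_{t+1})-h^\star(s_t)$. Assumption 2.1 gives

$$\mu_t\le J^\star+\mathbb E[\delta_t-\delta_t^\star\mid\mathcal F_{t-1}]. \tag{7}$$

We have $|\delta_t-\delta_t^\star|\le2L$. By the maximal Azuma–Hoeffding inequality, all partial sums of the centered differences have absolute value at most $4L\sqrt{T\iota/2}\le LR$, except with probability $2e^{-\iota}$. Let $\mathcal E'$ be the intersection of this event with $\mathcal E$. Then $\mathbb P(\mathcal E')\ge1-10T^{-2}$.

We first count the attempts on $\mathcal E'$. For an attempt that lasts $m$ rounds, sum (6) and (7) and apply Lemmas 4.6 and 4.8:

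$$m(J-J^\star)\le53LR\ln T+4L(R+H)\ln T+LH+2LR\le G.$$

A success thus implies $J\le J^\star+\Delta$, that is, $\overline J\le J^\star+2\Delta$. A success also requires $G/\Delta\le T$, so $\Delta$ never falls below $1/T$. Whenever $\Delta$ takes a new value, we therefore have

$$\overline J\le J^\star+4\Delta\le J^\circ+5\Delta.$$

This holds initially as well. Each failure lowers $\overline J$ by $\Delta$ and, by Lemma 4.7, leaves it above $J^\circ$. Hence there are at most five attempts for each value of $\Delta$, and at most $A=5(1+\log_2T)$ in total.

Since $\overline J\ge J^\circ$ throughout, every target satisfies $J\ge J^\star-1/T-\Delta$. An attempt lasts at most $\lceil G/\Delta\rceil$ rounds. On $\mathcal E'$, inequality (6) and Lemmas 4.6 and 4.8 now give

$$\sum_{t\text{ regular}}(J^\star-\mu_t+\delta_t)\le1+53LR\ln T+A\big(G+1+4L(R+H)\ln T\big).$$

The expectation of the left side is exactly the regret of the regular rounds. Outside $\mathcal E'$, the left side is at most $(2L+2)T$. The probing rounds contribute at most $2(t_0+1)\le4LR+2$. Thus $\mathrm{Reg}_T=O(L(R+H)\log^2T)$, and the two choices of $\Lambda$ give (a) and (b). ∎

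### 4.5 Lower Bound

The hard instances describe a serving system with $u$ slots. Each slot keeps one context–arm pair loaded, and unloaded pairs can be used for a charge. Changing the configuration takes order $D$ rounds. To find the profitable pairs, a learner must either visit many configurations or pay for many samples.

Fix integers $K\ge7$, $u\ge1$, $D\ge4u$ and $T\ge KD^{3/2}u^{-1/2}$, and set

$$z=\sqrt{\frac{T\sqrt u}{KD^{3/2}}}\ge1,\qquad M=\lceil16z\rceil,\qquad\nu=M(K-6).$$

**Lemma 4.9.** *Take a connected graph of maximum degree at most five, with $\nu^u$ designated leaves at pairwise distance at least $D/2$. There is a regulator on its vertices, with deterministic transitions and $d\le 6$, and a class of $\nu^u$ environments with a common $\mathcal D$, such that:*

1. *Assumptions 2.1 and 2.2 hold with $L=2$ and any $H$ at least the diameter.*
2. *Every learner has $\mathrm{Reg}_T\ge\sqrt{KT}(uD)^{1/4}/150$ in one of the environments.*

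Appendix E proves the lemma and derives Theorem 4.3 by applying it to a tree and to a grid.

## 5 Conclusion

A cumulative regression guarantee suffices to obey a stateful constraint exactly while competing with the best adaptive policy. The price of memory is a fourth root in general and an additive term in one dimension. Our lower bounds use regulators with slow reconfiguration. They leave open whether several parallel token buckets admit buffer-independent square-root regret.

## A Related Work

### A.1 Constrained Contextual Bandits

Slivkins et al. (2024), Guo & Liu (2024) and Anonymous (2026) reduce cumulative constraints to online regression. Square-root guarantees without Slater's condition are available from confidence-bound oracles (Guo et al., 2025; Ben Yahmed, 2026), or against benchmarks that are feasible at each context (Sarkar & Sinha, 2026). All of these allow violation and compare with stationary policies. Knapsack models enforce one total budget exactly (Han et al., 2023).

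The closest work on exact stateful constraints is Hosseini et al. (2026). Their rewards are linear and their constraint dynamics are known and deterministic. We allow general function classes and dynamics driven by unknown random costs. Theorem 4.3 shows that an additive dependence on memory does not extend to this setting.

### A.2 Queue Control and Reinforcement Learning

Berry & Gallager (2002), Huang et al. (2014) and Yang et al. (2025) relate queue length to the loss against a fluid benchmark. Our benchmark is the exact optimum for the given buffer. Bae et al. (2026) minimize queue length under a logistic service model. He et al. (2024) treat average-reward problems with general function approximation under an eluder-type condition.

Several of our tools have earlier sources.

- The counterfactual counts, the bonus $\beta/N$ and the logarithmic sum in Lemma 4.6 are due to Xu & Zeevi (2020); see also Xie et al. (2023).
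- Planning under a span bound follows Bartlett & Tewari (2009) and Fruit et al. (2018).
- The anchor is a control variate, in the spirit of Sidford et al. (2018).
- Solving a one-dimensional problem for a trial value of the gain appears in Wijngaard & Stidham (1986).
- The change of measure in Appendix E follows Auer et al. (2002).

## B Estimating the Bellman Operator

For $a\in[0,1]$ we have $e^{-a}\le1-a/2$ and $e^a\le1+2a$. Let $Y_t\in[0,b_0]$ be adapted, with conditional means $\overline Y_t$. Markov's inequality for the two resulting exponential supermartingales shows that each of

$$\sum_t\overline Y_t\le2\sum_tY_t+2b_0\iota,\qquad\sum_tY_t\le2\sum_t\overline Y_t+b_0\iota \tag{8}$$

holds with probability at least $1-e^{-\iota}$.

### B.1 Proof of Lemma 4.5

**Error of the averaged predictors.** Apply (8) to $\xi_t(x_t,a_t)^2\le9$ and use Assumption 2.3. With probability at least $1-2T^{-2}$,

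$$\sum_{t=1}^T\mathbb E_x\sum_a\pi_t(a\mid x)\xi_t(x,a)^2\le2U_0+18\iota=U.$$

Let $\overline\xi^{\,b}(x,a)$ be the error of the averaged predictors used in block $b$. The squared error is convex in the prediction, so Jensen's inequality gives

$$\mathbb E_x\sum_aN^b(x,a)\,\overline\xi^{\,b}(x,a)^2\le U\qquad\text{for all }b\ge1. \tag{9}$$

By Assumption 2.2, at least $Kn$ of the first $t_0$ rounds are uniform. Hence $N^b\ge n\ge\beta$ everywhere. Since $U/n\le R/T$, inequality (9) implies

$$\mathbb E_x\max_a\overline\xi^{\,b}(x,a)^2\le R/T. \tag{10}$$

For $q\in\mathcal Q$ we have $|\overline F_q^b-F_q|\le L\overline\xi^{\,b}$. Combine $\xi\le\beta/N+N\xi^2/\beta$ with (9) and $U/\beta=R/T$. For every measurable choice $a(x)\in\mathcal A(s)$, this yields

$$\mathbb E_x\big|\overline F^b_q-F_q\big|(x,a(x))\le L\,\mathbb E_x\frac{\beta}{N^b(x,a(x))}+\frac{LR}T. \tag{11}$$

Put $B_q=L\,\mathbb E_x[\beta/N^b(x,a_b(x,q))]$. Apply (11) first to a maximizer of $F_q$ and then to $a_b(\cdot,q)$:

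$$\psi(q)-\frac{LR}T\le\mathbb E_xV_b^+(x,q)\le\mathbb E_xF_q(x,a_b(x,q))+2B_q+\frac{LR}T. \tag{12}$$

**Error from sampling contexts.** Fix $b$ and $q$. Write $k=k_{b-1}$, $X=V_b-V_1$ and $Y=V_b^+-V_b$, and let $\widehat{\mathbb E}$ average over $I_{b-1}$.

The function $V_1$ is determined by round $t_0$, and $|V_1|\le L+1\le3L/2$. By Hoeffding's inequality, the first average in (4) is within $3L\sqrt{\iota/(2m_b)}\le L\sqrt{U/m_b}$ of $\mathbb E_xV_1$, except with probability $2e^{-\iota}$.

The functions $X$ and $Y$ are determined before $I_{b-1}$, and $|X|\le3L$. Conditionally on that history, Bernstein's inequality gives

$$|\widehat{\mathbb E}X-\mathbb E_xX|\le\sqrt{\frac{2\iota\,\mathbb E_xX^2}{k}}+\frac{4L\iota}k,$$

except with probability $2e^{-\iota}$. We have $|X|\le L\max_a\overline\xi^{\,b}+L\max_a\overline\xi^{\,1}$, so (10) gives $\mathbb E_xX^2\le4L^2R/T$. On the event (9), the deviation is therefore at most $LR/T+6L\iota/k$.

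Finally, $0\le Y\le L\beta/N^b(x,a_b(x,q))\le L$, so $\mathbb E_xY\le B_q$. By (8), except with probability $2e^{-\iota}$,

$$\mathbb E_xY-\frac{2L\iota}k\le2\widehat{\mathbb E}Y\le4\mathbb E_xY+\frac{2L\iota}k .$$

Since $8\iota\le U$, the three additive errors total at most $\varepsilon_b-LR/T$. Using $V_b^+=V_1+X+Y$, we obtain

$$\mathbb E_xV_b^++\frac{LR}T\le\widehat\psi_b(q)\le\mathbb E_xV_b^++3B_q+2\varepsilon_b-\frac{LR}T .$$

Together with (12), this proves the claim for $(b,q)$. There are at most $T|\mathcal Q|\le e^\iota T^{-2}$ such pairs, and a union bound completes the proof. ∎

### B.2 Proof of Lemma 4.6

For $t\in I_b$, the counts $N^b$ are at most $2\ell\le4\Lambda n$ rounds old. Hence $N_t\le5\Lambda N^b$. For each $(x,a)$,

$$\sum_{t>t_0}\frac{\pi_t(a\mid x)}{N_t(x,a)}\le\sum_{t>t_0}\ln\frac{N_t(x,a)}{N_{t-1}(x,a)}\le\ln T.$$

The first terms of the widths therefore sum to at most $5L\beta\cdot5\Lambda K\ln T=25LR\ln T$.

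Next, $|I_b|\le2k_{b-1}\le2m_b$, so a round $t_0+j\in I_b$ has $j\le3m_b$. It follows that $\sum_b|I_b|/\sqrt{m_b}\le\sum_{j\le T}\sqrt{3/j}\le4\sqrt T$. By (5),

$$\sum_{b\ge1}|I_b|\varepsilon_b\le L\big(4\sqrt{TU}+2U\overline b+2R\big)\le14LR\ln T.$$

The total width is at most $(25+2\cdot14)LR\ln T$. ∎

## C The Cost of Changing Plans

### C.1 Proof of Lemma 4.7

The list only grows during an attempt, so $h'$ was also unblocked at all earlier moments. Initially $h=\overline h\ge h'$. Suppose that $h\ge h'$ and $h(s)=h'(s)$. Then $q(s,h)\ge q(s,h')$, so $h$ is not blocked at $s$. Also $h(s)\le h'(s')+L\le h(s')+L$ for every neighbor $s'$. Thus rule 1 applies only at states where $h(s)>h'(s)$. Both functions take values in $\frac1T\mathbb Z$, so $h\ge h'$ is preserved.

For the second claim, shift $h^\star$ so that its maximum is zero. The maximum is taken over $\mathcal S$ in the general mode and over $\mathcal S_0$ in the one-dimensional mode. Then $-LH\le h^\star\le\overline h$. Since $L$ is an integer, $h^\circ=\lfloor Th^\star\rfloor/T$ is a potential. Its increments differ from those of $h^\star$ by at most $1/T$, so $\psi(q(s,h^\circ))\ge J^\circ$ for all $s$.

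Suppose that $h^\circ$ were blocked at $s$ by a query $q$ added in block $b$. On $\mathcal E$ this would give

$$J^\circ\le\psi(q(s,h^\circ))\le\psi(q)\le\widehat\psi_b(q)<J.$$

If $J\le J^\circ$, this is impossible. Hence $h\ge h^\circ\ge-LH$ throughout, and the attempt does not fail. ∎

### C.2 Proof of Lemma 4.8

An attempt uses potentials $h^{(1)},\dots,h^{(p)}$ with $p\le\overline b$.

**General mode.** Each potential has range in $[-LH,0]$. By (5) and $U\Lambda^2\ge H$, the total drift is at most $LH\overline b\le LR+3LH\ln T$.

**One-dimensional mode.** Let $h$ and $h'$ be consecutive potentials, and consider the list at the moment when $h$ was returned. Both are unblocked by this list, because $h'$ is unblocked by a larger one. Fix a layer $j$, put $\gamma=\min_{\mathcal S_j}(h-h')$, and define

$$\widetilde h=\begin{cases}h&\text{on layers }0,\dots,j,\\ \max\{h,\,h'+\gamma\}&\text{on layers }j,\dots,H.\end{cases}$$

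The two definitions agree on $\mathcal S_j$. We check that $\widetilde h$ is an unblocked potential.

Any two neighbors lie together in one of the two ranges of layers, so their values differ by at most $L$. Since $\widetilde h=h\le0$ on $\mathcal S_0$, it follows that $\widetilde h\le\overline h$. Also $\widetilde h\ge h\ge-LH$, and its values lie on the grid. Thus $\widetilde h$ is a potential.

At a state $s$ with $\widetilde h(s)=h(s)$, we have $q(s,\widetilde h)\ge q(s,h)$. Any other state lies above layer $j$ and has $\widetilde h(s)=h'(s)+\gamma$. Its successors lie in layers $j$ or higher, where $\widetilde h\ge h'+\gamma$. Hence $q(s,\widetilde h)\ge q(s,h')$. In either case $\widetilde h$ is not blocked at $s$.

Lemma 4.7 now gives $\widetilde h\le h$. This means that $h-h'\ge\gamma$ on all layers from $j$ upward. Fix $s^{\rm top}\in\mathcal S_H$. Since $h-h'$ varies by at most $2L$ within a layer, and $j$ was arbitrary,

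$$(h-h')(s)\le(h-h')(s^{\rm top})+2L\qquad\text{for all }s. \tag{13}$$

Let $s^{(i)}$ be the state at which $h^{(i)}$ is replaced by $h^{(i+1)}$. Then

$$\sum_t\delta_t=h^{(p)}(s_{\rm end})-h^{(1)}(s_{\rm start})+\sum_{i<p}\big(h^{(i)}-h^{(i+1)}\big)(s^{(i)}).$$

All potentials have range in $[-LH,LH]$, so the first difference is at most $2LH$. By (13), the sum is at most $2LH+2Lp$. Finally, (5) and $U\ge18$ give $2L\overline b\le LR\ln T$. ∎

## D Proof of Corollary 4.2

**The queue is one-dimensional.** Let $W_\gamma$ be the optimal value with discount factor $\gamma<1$, so that $0\le W_\gamma\le1/(1-\gamma)$. A shorter queue admits at least the same actions and leads to a queue that is no longer. By value iteration, $W_\gamma$ is nonincreasing.

Playing $a_0$ at $Q$ leads to a state $Q'\le[Q-\epsilon]_+$, and $W_\gamma(Q)\ge\gamma W_\gamma(Q')\ge W_\gamma(Q')-1$. Iterating gives

$$|W_\gamma(Q)-W_\gamma(\widetilde Q)|\le\big\lceil|Q-\widetilde Q|/\epsilon\big\rceil .$$

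Let $\gamma\uparrow1$ along a subsequence on which $(1-\gamma)W_\gamma(0)$ and $W_\gamma-W_\gamma(0)$ converge. The limits $(J^\star,h^\star)$ solve the optimality equation, and $h^\star$ satisfies the same bound.

Since $\rho B\le1$, the queue moves by at most 2 per round. Take the layers $\mathcal S_j=\{Q:\lfloor Q/2\rfloor=j\}$, with $H=\lfloor B/2\rfloor$ and $L=\lceil4/\epsilon\rceil$. Then Definition 2.4 holds. Under $a_0$, at most $\lceil1/\epsilon\rceil\le L-1$ consecutive states fail to be open, which gives Assumption 2.2. Theorem 4.1(b) proves the first claim.

**Large buffers.** Let $\rho=0$ and $B>B_0=\lceil\sqrt T\rceil+2$. Write $J_B^\star$ for the optimal long-run reward with buffer $B$. Let $\mathrm{OPT}$ be the supremum of the mean reward over stationary rules $\pi(a\mid x)$ with nonpositive mean cost.

Average the expected decision rules of an admissible policy over $m$ rounds. The resulting stationary rule has mean cost at most $B/m$. For large $m$, mixing in $a_0$ with weight $B/(\epsilon m)$ makes it feasible. Letting $m\to\infty$ gives $J_B^\star\le\mathrm{OPT}$.

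For buffer $B_0$, take $h(Q)=-Q^2/(2V)$ with $V=\epsilon(B_0-2)$. In an open state, the feasible stationary rules and the inequality $[a]_+^2\le a^2$ give $\psi(q(Q,h))\ge\mathrm{OPT}-1/(2V)$. In any other state $Q>B_0-1$, and $a_0$ has score at least $(2Q\epsilon-\epsilon^2)/(2V)\ge1\ge\mathrm{OPT}$. Acting greedily for $h$ and telescoping shows that $J_{B_0}^\star\ge\mathrm{OPT}-1/(2V)$.

Therefore $T(J_B^\star-J_{B_0}^\star)\le\sqrt T/(2\epsilon)$. Applying the first claim with buffer $B_0$ completes the proof. ∎

## E Lower Bound

### E.1 Proof of Lemma 4.9

**Construction.** Contexts $(i,j)$ are uniform on $[u]\times[M]$, and we call $i$ the slot. The actions are $K-6$ arms, one default action and five moves. Let $\mathcal P=[M]\times[K-6]$, so that $|\mathcal P|=\nu\ge16$. Label the designated leaves, called *terminals*, by the configurations $\sigma\in\mathcal P^u$.

The initial state is arbitrary, and every action is always admissible. The $k$-th move leads to the $k$-th adjacent vertex, if there is one. In all other cases the state is unchanged. Costs play no role.

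At terminal $\sigma$ the default action is free, and arm $a$ is free in context $(i,j)$ if $\sigma_i=(j,a)$. Every other choice, in every state, has charge 1.

Put $\alpha=\frac12\sqrt{u/D}\le\frac14$ and $\eta=\alpha/M$. In environment $\theta\in\mathcal P^u$, rewards are Bernoulli. The mean is $\frac12+\alpha$ for arm $a$ in context $(i,j)$ when $\theta_i=(j,a)$, and $\frac12$ otherwise.

**Verification of the assumptions.** Assumption 2.2 is immediate. Take $J^\star=\frac12+\eta$ and

$$h^\star(s)=-(1+\eta)\,\mathrm{dist}(s,\theta)+\zeta(s).$$

Here $\zeta=0$ except at terminals $\sigma\ne\theta$, where

$$\zeta(\sigma)=\frac{p_\sigma(\alpha-\eta)}{1-p_\sigma}\in[0,\eta],\qquad p_\sigma=\frac{|\{i:\sigma_i=\theta_i\}|}{uM}.$$

There are three kinds of states.

- At a nonterminal, moving toward $\theta$ has score $J^\star$, and no action scores more.
- At $\theta$, the best score is $\frac12+\alpha$ with probability $1/M$, and $\frac12$ otherwise.
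- At a terminal $\sigma\neq\theta$, the best score is $\frac12+\alpha$ with probability $p_\sigma$. Otherwise it is the score of leaving, $J^\star-\zeta(\sigma)\ge\frac12$.

In each case the mean is $J^\star$. Adjacent values of $h^\star$ differ by at most $1+\eta\le2$, so Assumption 2.1 holds.

**Regret decomposition.** Draw $\theta$ uniformly. Let $Z$ count the charged rounds, and let $Z_i$ count those whose context lies in slot $i$. Let $E_i$ be the event that the learner ever visits a terminal with $\sigma_i=\theta_i$.

A charged round has mean net reward at most $\frac12-\frac34$. A free round has mean $\frac12$, plus $\alpha$ if it uses some pair $\theta_i$. That requires the current terminal to have $\sigma_i=\theta_i$, and requires one particular context, which has probability $1/(uM)$. Hence the average regret satisfies

$$\overline{\mathrm{Reg}}_T\ge\frac34\,\mathbb EZ+T\eta\Big(1-\frac1u\sum_i\mathbb P(E_i)\Big). \tag{14}$$

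**Finding $\theta_i$ is expensive.** Let $Z_0=\nu D/32$. Fix $i$ and all coordinates of $\theta$ other than $\theta_i$. Consider the *truncated run*, which halts just before an action that would make $Z>Z_0$ or $Z_i>Z_0/u$.

For $p\in\mathcal P$, let $A_p$ be the event that the truncated run visits a terminal with $\sigma_i=p$. Let $n_p$ count its charged uses of the pair $p$ in slot $i$. Write $\mathbb P_p$ for the law when $\theta_i=p$, and $\mathbb P_0$ for the law when all rewards in slot $i$ have mean $\frac12$.

Travel between distinct terminals takes at least $D/2$ charged rounds. The truncated run therefore visits at most $1+2Z_0/D\le\nu/8$ terminals. Consequently,

$$\sum_p\mathbb P_0(A_p)\le\frac\nu8,\qquad\sum_pn_p\le\frac{Z_0}u .$$

Now stop the run also when $A_p$ occurs. Before that moment, every use of $p$ in slot $i$ is charged. By the chain rule, the stopped transcripts satisfy

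$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_p)\le-\tfrac12\ln(1-4\alpha^2)\,\mathbb E_0n_p\le4\alpha^2\,\mathbb E_0n_p .$$

The stopped transcript determines $A_p$. Pinsker's and Jensen's inequalities then give

$$\frac1\nu\sum_p\mathbb P_p(A_p)\le\frac18+\sqrt{\frac{2\alpha^2Z_0}{u\nu}}=\frac14 .$$

The original and truncated runs agree unless $Z>Z_0$ or $Z_i>Z_0/u$. Average over the other coordinates and over $i$. Markov's inequality and $\sum_iZ_i=Z$ yield

$$\frac1u\sum_i\mathbb P(E_i)\le\frac14+\frac{2\,\mathbb EZ}{Z_0}.$$

If $\mathbb EZ\le Z_0/8$, then (14) is at least $T\eta/2$. Otherwise it is at least $3Z_0/32$.

Put $R_0=\sqrt{KT}(uD)^{1/4}$, which equals both $zKD$ and $T\sqrt{u/D}/z$. Since $16z\le M\le17z$ and $K-6\ge K/7$,

$$\frac{T\eta}2\ge\frac{R_0}{68},\qquad\frac{3Z_0}{32}\ge\frac{3R_0}{448}\ge\frac{R_0}{150}.$$

Some environment has regret at least the average. ∎

### E.2 Proof of Theorem 4.3

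In both cases we use exponential weights over the $\nu^u$ environments, which gives $U_0=O(u\log\nu+\log T)$. These predictions are functions of the transcript, so they give the learner no further information.

**(a)** Apply Lemma 4.9 with $D=H$. The hypotheses imply $K\le T/H$ and $H\ge17$. Hence

$$\nu\le17zK\le17\sqrt{KT/H}\le17T/H\le T.$$

Take a binary tree with $\nu^u$ leaves and depth $\lceil u\log_2\nu\rceil\le H/4$. Attach a path of $\lfloor H/4\rfloor$ edges below each leaf, and designate the ends of these paths. They are at pairwise distance at least $H/2$, and the diameter is at most $H$. Since $\ln|\mathcal S|=O(u\log T)$ and $d\le6$, definition (2) gives $U=O(u\log T)$.

**(b)** Apply Lemma 4.9 with $K=7$, $u=1$ and $D=\lceil T^{2/5}\rceil$, so that $\nu=\Theta(T^{1/5})$. A square grid of side $D\lceil\sqrt\nu\rceil=O(\sqrt T)$ contains $\nu$ vertices at pairwise distance at least $D$. Attach a designated leaf to each of them. The diameter is $O(\sqrt T)$ and $U=O(\log T)$, while the regret is at least $\sqrt{7T}\,D^{1/4}/150=\Omega(T^{3/5})$. ∎
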